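# Order Preservation under Label Noise: A Short Proof with One Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking features by their $f$-mutual information with a noisy label is useful only if the ranking reflects the clean label. For binary class-dependent noise, Zhu, Wang and Liu (2022) proved that total variation always keeps the clean order, and that Shannon mutual information keeps it once two noisy scores differ by more than an explicit threshold. Their proof of the second result derives a bias function over several pages and then finds its extrema by calculus. We obtain the same threshold from one entropy identity, used twice. We generate the noise with a hidden coin that either keeps the label or redraws it. The bias is then the information that the feature and the noisy label carry about the coin. It is nonnegative, and revealing the clean label can only increase it. The total-variation result takes one line. We also correct a misprint in the hypothesis of the original theorem.

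## 1 Introduction

A learner with corrupted labels cannot directly measure how informative a feature is. Zhu et al. (2022) meet this problem when estimating the label noise transition matrix. Their estimator weights each feature by its $f$-mutual information with the noisy label, and two theorems justify these weights. Their Theorem 4.4 says that total variation (TV) preserves the clean order exactly. Their Theorem 4.5, the harder result, says that the KL version preserves it beyond a threshold $\epsilon$ depending only on the noise rates.

We reprove both theorems. Our contributions are:

- We prove the KL theorem with the same threshold (Theorem 4.3), using only the chain rule and the fact that conditioning reduces entropy. The proof has no densities, no derivatives and no function to optimize.
- We read the TV theorem off the same representation of the noise (Theorem 4.1), without the variational form of $f$-divergences.
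- We show that the argument also recovers their refined threshold for weak features and extends to a family of multi-class noise models (Appendix B.2).

### 1.1 Related Works

Label noise can reverse a ranking by Shannon mutual information (Ghosh et al., 2016; Xu et al., 2019), so some threshold is needed. Wei and Liu (2021) showed that noise rescales the variational objective of TV. The closest work is Zhu et al. (2022), whose proof of the KL theorem is the only earlier one we know. The theorems and the threshold are theirs. So is the plan of writing the noisy score as a rescaled clean score plus a bounded bias.

Our tools are classical. The keep-or-redraw representation is Doeblin's decomposition, which expresses a channel as a degraded erasure channel. It is a standard route to one-sided bounds such as $I(Z;\widetilde Y)\le(1-s)I(Z;Y)$, where $s$ is the erasure probability (Raginsky, 2016; Makur and Singh, 2023). The monotonicity we use is a conditional form of that comparison, closely related to the concavity criterion of van Dijk (1997). Conditioning on a mixing coin is the textbook proof that entropy is concave (Cover and Thomas, 2006). Nokleby and Beirami (2021) apply the chain rule to a different noise variable, the indicator that the label was flipped. What we add is the observation that the information about Doeblin's coin gives both bounds on the bias at once, with exactly the required constant.

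## 2 Preliminaries

We fix the setting in Section 2.1, recall the original proofs in Section 2.2, and list the facts we use in Section 2.3.

### 2.1 The Noise Model

**Clean and noisy labels.** Let $\mathbf Z=(Z_1,\dots,Z_d)$ be features with an arbitrary joint distribution, and let $Z$ denote any one of them. The clean label $Y$ and the noisy label $\widetilde Y$ take values in $\{1,2\}$. The noise is *class-dependent*:
$$
\mathbb P(\widetilde Y=2\mid Y=1,\mathbf Z)=e_1,\qquad \mathbb P(\widetilde Y=1\mid Y=2,\mathbf Z)=e_2 .
$$
We write $s:=e_1+e_2$ and assume $s<1$. Logarithms have a fixed base greater than one, $0\log0=0$, and $h(p):=-p\log p-(1-p)\log(1-p)$.

**Scores.** The $f$-mutual information $I_f(Z;Y)$ is the $f$-divergence between the joint law of $(Z,Y)$ and the product of its marginals. For KL and TV it equals, respectively,
$$
I(Z;Y)=H(Y)-H(Y\mid Z),\qquad
I_{\rm TV}(Z;Y)=\frac12\sum_j\mathbb E\,\bigl|\mathbb P(Y=j\mid Z)-\mathbb P(Y=j)\bigr| .
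$$

**Problem statement.** We want to establish the following property for both scores.

**Definition 2.1** (Zhu et al., 2022). The score $I_f$ is *$\epsilon$-order-preserving* if, for all $\mu,\nu$ with $|I_f(Z_\mu;\widetilde Y)-I_f(Z_\nu;\widetilde Y)|>\epsilon$,
$$
\operatorname{sign}\bigl[I_f(Z_\mu;\widetilde Y)-I_f(Z_\nu;\widetilde Y)\bigr]=\operatorname{sign}\bigl[I_f(Z_\mu;Y)-I_f(Z_\nu;Y)\bigr].
$$

### 2.2 Existing Proofs

For TV, Zhu et al. (2022) pass to the variational form, invoke the lemma of Wei and Liu (2021), and check that the noisy optimizer is also optimal for the clean problem.

For KL, they expand the noisy joint entropy in the posterior odds and collect the terms into a bias function of the posterior. They differentiate this function, solve for its critical point, and classify that point by the second derivative. The threshold is the gap between the critical value and the smaller endpoint value. Shortening the initial algebra would still leave this extremal problem, which our proof avoids.

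### 2.3 Two Facts about Entropy

For finite-valued $A,B$ and arbitrary random variables $V,W$, we use the following standard facts (see Cover and Thomas, 2006, Chapter 2).

- **Chain rule.** Expanding $H(A,B\mid V)$ in both orders gives
$$H(B\mid V)-H(B\mid A,V)=H(A\mid V)-H(A\mid B,V).$$
- **Conditioning reduces entropy.** $H(B\mid V,W)\le H(B\mid V)\le H(B)$.

Features will appear only as conditioning variables. Every entropy below is therefore finite, whether the features are discrete, continuous or mixed.

## 3 A Keep-or-Redraw Approach

Take a coin $B\in\{0,1\}$ and a replacement label $R\in\{1,2\}$ such that $B$, $R$ and $(\mathbf Z,Y)$ are independent, with
$$
\mathbb P(B=1)=s,\qquad \mathbb P(R=1)=e_2/s,\qquad \mathbb P(R=2)=e_1/s .
$$
If $s=0$, let $R$ be constant. Set
$$
\widetilde Y=\begin{cases}Y&\text{if }B=0,\\ R&\text{if }B=1.\end{cases}\tag{1}
$$
Whatever the features are, label 1 becomes 2 with probability $e_1$, and label 2 becomes 1 with probability $e_2$. Thus (1) produces the prescribed law of $(\mathbf Z,Y,\widetilde Y)$. The scores depend only on this law, so we may assume that the noise is generated by (1).

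**Overview of the argument.** Consider an observer who sees the noisy label together with a random variable $V$. The information this observer has about the coin is
$$
\Delta(V):=H(B)-H(B\mid \widetilde Y,V).\tag{2}
$$
The chain rule shows that, up to sign and an additive constant, $\Delta(Z)$ is the bias in the noisy score of $Z$. An observer who also sees $Y$ knows at least as much, so $0\le\Delta(Z)\le\Delta(Z,Y)$. The last quantity is easy to evaluate, because no uncertainty about the clean label remains.

## 4 Theoretical Guarantees

We treat TV first and then KL. The complete proofs are in Appendix A.

### 4.1 Total Variation Keeps the Order Exactly

**Theorem 4.1** (Zhu et al., 2022, Theorem 4.4). *If $e_1+e_2<1$, then $I_{\rm TV}(Z;\widetilde Y)=(1-s)\,I_{\rm TV}(Z;Y)$. In particular, $I_{\rm TV}$ is $0$-order-preserving.*

### 4.2 KL Divergence Keeps the Order up to $\epsilon$

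For KL, exact rescaling is replaced by the following identity.

**Lemma 4.2.** *If $(V,Y)$ is independent of $(B,R)$, then*
$$
\Delta(V)=H(\widetilde Y\mid V)-(1-s)H(Y\mid V)-sH(R).
$$

Taking $V=Z$ and $V=(Z,Y)$ gives the main result. We name the classes so that $e_1\ge e_2$, which loses no generality.

**Theorem 4.3** (Zhu et al., 2022, Theorem 4.5). *Let $e_1+e_2<1$ and $e_2=\delta e_1$ with $\delta\in[0,1]$. Then Shannon mutual information is $\epsilon$-order-preserving for*
$$
\epsilon=h(e_1)+e_1\bigl[\delta\log\delta-(1+\delta)\log(1+\delta)\bigr].
$$

Symmetric noise is the case $\delta=1$.

**Corollary 4.4.** *If $e_1=e_2<1/2$, one may take $\epsilon=h(e_1)-2e_1\log2$.*

**Remark 4.5.** The original statement prints the hypothesis as $e_1=\delta e_2$. Its proof and the accompanying figure both use $e_2=\delta e_1$, as we do. This is a misprint: read literally, the printed version is false (Appendix B.1).

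## 5 Conclusions

The bias that label noise adds to mutual information is information about a hidden coin. Both of its bounds then follow because conditioning reduces entropy, and they give the threshold of Zhu et al. (2022) without any optimization. We do not claim that this threshold is the smallest possible.

# Appendix

Appendix A proves the results of Section 4. Appendix B treats the misprint and some extensions, and is not needed for those proofs.

## A Proofs

### A.1 Total Variation

**Proof of Theorem 4.1.** By (1), $\mathbb P(\widetilde Y=j\mid Z)=(1-s)\mathbb P(Y=j\mid Z)+s\,\mathbb P(R=j)$. Subtracting the mean of each side gives
$$
\mathbb P(\widetilde Y=j\mid Z)-\mathbb P(\widetilde Y=j)=(1-s)\bigl[\mathbb P(Y=j\mid Z)-\mathbb P(Y=j)\bigr].
$$
Take expected absolute values and sum over $j$. Since $1-s>0$, the order is preserved. ∎

### A.2 KL Divergence

**Proof of Lemma 4.2.** Since $H(B\mid V)=H(B)$, the chain rule gives $\Delta(V)=H(\widetilde Y\mid V)-H(\widetilde Y\mid B,V)$. By (1) and independence, $H(\widetilde Y\mid B,V)=(1-s)H(Y\mid V)+sH(R)$. ∎

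**Proof of Theorem 4.3.** We may assume $s>0$, since otherwise $\widetilde Y=Y$. Then $s=(1+\delta)e_1$, and $R$ has probabilities $\frac{\delta}{1+\delta}$ and $\frac1{1+\delta}$. Hence $sH(R)=e_1[(1+\delta)\log(1+\delta)-\delta\log\delta]$, that is, $\epsilon=h(e_1)-sH(R)$.

For every feature $Z$,
$$
0\;\le\;\Delta(Z)\;\le\;\Delta(Z,Y)\;=\;H(\widetilde Y\mid Z,Y)-sH(R)\;\le\;h(e_1)-sH(R)\;=\;\epsilon.\tag{3}
$$
The first two inequalities follow from (2), because conditioning reduces entropy. The next equality is Lemma 4.2 with $V=(Z,Y)$. For the last inequality, $H(\widetilde Y\mid Z,Y)$ is a weighted average of $h(e_1)$ and $h(e_2)$, and $h(e_2)\le h(e_1)$ because $e_2\le e_1\le1-e_2$.

Subtracting the instances $V=Z_\mu$ and $V=Z_\nu$ of Lemma 4.2 gives
$$
(1-s)\bigl[I(Z_\mu;Y)-I(Z_\nu;Y)\bigr]=\bigl[I(Z_\mu;\widetilde Y)-I(Z_\nu;\widetilde Y)\bigr]+\bigl[\Delta(Z_\mu)-\Delta(Z_\nu)\bigr].\tag{4}
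$$
By (3), the last bracket has absolute value at most $\epsilon$. If the noisy difference exceeds $\epsilon$ in absolute value, it therefore determines the sign of the right side. Since $1-s>0$, the clean difference has that same sign. ∎

## B Further Discussion

### B.1 The Printed Hypothesis

Take $e_1=0$, $e_2=1/2$ and $\delta=0$. Then $e_1=\delta e_2$, and the printed statement would give $\epsilon=0$.

Let $Y$ be uniform and define two binary features. Let $Z_1=1$ with probability $1/2$ when $Y=1$, and never when $Y=2$. Let $Z_2=1$ with probability $2/3$ when $Y=2$, and never when $Y=1$. In bits,
$$
\begin{aligned}
H(Y\mid Z_1)&=\tfrac34h(\tfrac13)\approx0.689, &\qquad H(Y\mid Z_2)&=\tfrac23h(\tfrac14)\approx0.541,\\
H(\widetilde Y\mid Z_1)&=\tfrac34h(\tfrac13)\approx0.689, & H(\widetilde Y\mid Z_2)&=\tfrac13+\tfrac23h(\tfrac18)\approx0.696 .
\end{aligned}
$$
The clean score strictly prefers $Z_2$, while the noisy score strictly prefers $Z_1$. Multiplying the features by independent random signs and rescaling them makes them centered, uncorrelated and of unit variance, without changing these values. So the example also applies to the whitened features of Zhu et al. (2022).

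### B.2 Extensions

By (4), the length of any interval containing all the values $\Delta(Z_\mu)$ is a valid threshold.

**Weak features.** Zhu et al. (2022, Remark 4.7 and Appendix A.3) refine the threshold when every posterior $\mathbb P(Y=1\mid Z_\mu)$ lies in an interval $[a,b]\subseteq[0,1]$. To recover their bound, we reveal less than $Y$.

Generate $(Z,Y)$ in three steps, independently of $(B,R)$. First draw $Z$. Then draw $U\in\{a,b\}$ with conditional mean $\mathbb P(Y=1\mid Z)$. Finally, set $Y=1$ with probability $U$. This leaves the law of $(Z,Y)$, and hence $\Delta(Z)$, unchanged. By (2) and Lemma 4.2,
$$
0\le\Delta(Z)\le\Delta(Z,U)=\mathbb E\,\phi(U),\qquad \phi(u):=h\bigl((1-s)u+e_2\bigr)-(1-s)h(u)-sH(R).
$$
Thus $\max\{\phi(a),\phi(b)\}$ is a valid threshold, and it equals theirs.

**A smaller threshold.** Conditioning also gives $\Delta(Z)\ge\Delta_0\ge0$, where $\Delta_0$ is the value of (2) for constant $V$. By Lemma 4.2, we may therefore replace $\epsilon$ by
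$$
\Delta(Z,Y)-\Delta_0=(1-s)H(Y)-I(Y;\widetilde Y).\tag{5}
$$
This threshold depends on the class prior, and it is at most $\epsilon$ by (3).

**More classes.** Consider $K$ classes under the uniform off-diagonal model of Wei and Liu (2021). Here $\mathbb P(\widetilde Y=j\mid Y=i,\mathbf Z)=c_j$ for all $i\ne j$, and $s:=\sum_jc_j\in(0,1)$. Representation (1) holds with $\mathbb P(R=j)=c_j/s$. The derivations of Theorem 4.1, Lemma 4.2, (4) and (5) do not use $K=2$. Hence TV is again $0$-order-preserving, and Shannon mutual information preserves the order beyond the threshold (5).
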